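# Maximal Hankel Rank of Randomly Permuted Non-Degenerate Quantized Data, with a Stretched-Exponential Failure Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system event can be distinguished from consecutive bad data by permuting the time instants at random and checking whether the rank of the block Hankel matrix increases. This paper determines the rank after the permutation. Consider τ quantized multi-channel samples whose linear span has dimension ρ and whose affine hull has a fixed dimension d ≥ 1. Assume that every hyperplane of the hull misses a fixed fraction of the samples, and that each entry has at most exp(cτ^{1/17}) bits. With probability at least 1 − C exp(−cτ^{1/17}), the permuted Hankel matrix with κ block rows has rank min{ρ + (κ−1)d, τ−κ+1} for every κ. This is the largest possible value. The same formula holds for independent samples from any non-constant finitely supported or integer-valued distribution. In particular, an n×n Hankel or non-symmetric Toeplitz matrix of random signs is singular with probability at most C exp(−cn^{1/17}). The results concern the exact rank.**

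***Index Terms*—Hankel matrix, random permutation, bad data detection, singularity probability, entropy**

## I. Introduction

Measurements of a dynamical system with few excited modes have a low-rank block Hankel matrix. Reference [1] uses this property to clean streaming synchrophasor data. One difficulty is that a disturbance and a run of bad data on all channels both appear as a sudden departure from the prediction. The remedy in [1] is to permute the time instants at random and to declare an event if the low-rank structure disappears. The effect of the permutation is demonstrated there on recorded data and on an example with six samples. The rank after a permutation is not determined in general.

The question contains a basic problem on random matrices, since independent samples are already in random order. The singularity of matrices with $n^2$ independent discrete entries is well understood [2]–[4]. Those arguments use the independence of the rows. An $n\times n$ Hankel matrix has only $2n-1$ free entries, and each row determines all but one entry of the next.

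Much less is available for Hankel matrices. Reference [5] establishes their limiting spectral distribution, which does not detect a single zero eigenvalue. The Schwartz–Zippel bound [6] requires an alphabet that grows with $n$. For entries that are uniform on $\mathbb F_p$, the singularity probability over that field is $1/p$ [7], and [8] extends this count to prescribed initial entries. For a fixed alphabet, none of these bounds tends to zero.

This paper determines the rank of the permuted matrix for quantized data that have a fixed affine dimension and are not concentrated on a hyperplane. The result has three distinctive features. 1) The data are deterministic and follow no model. 2) The rank is exact for any number of channels and for all shapes of the matrix, including square ones. 3) The failure probability decays faster than every power of the window length.

The proof studies a random walk on lattices over $\mathbb F_p((z))$. The closest earlier work concerns real lattices. Reference [9] relates random digit expansions to such walks. References [10], [11] prove effective equidistribution by the multislicing method of [12]. They first show that the walk has nearly full dimension and then apply an $L^2$ estimate. That plan, and the use of projections of the Lie algebra, are adopted here. The main additional task is to treat primes as large as $\exp(c\tau^{1/17})$ when the data may take only two values. It is accomplished by an entropy inequality whose loss is polynomial in $\log p$ (Lemma 5). The proof also adapts the height functions of [13], local entropy averages [14], the convolution inequality of [15], the mixing argument of [16], and pairwise independent hashing [17].

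Section II formulates the problem. Section III describes the lattice walk. Section IV states the results, and Section V discusses their limits. The proofs are in the Appendix.

*Notation:* $\overline{\mathbf Y}$ is obtained from $\mathbf Y$ by a uniformly random column permutation. $H$ and $I$ denote Shannon entropy and mutual information, with natural logarithms. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the parameters $d$ and $\delta$ below.

## II. Hankel Structure of Permuted Data

### A. The largest possible rank

Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_\tau]\in\mathbb C^{m\times\tau}$. For $1\le\kappa\le\tau$, let
$$\mathcal H_\kappa(\mathbf Y)=[\mathbf y_{i+j-1}]_{1\le i\le\kappa,\ 1\le j\le\tau-\kappa+1}\in\mathbb C^{\kappa m\times(\tau-\kappa+1)}.$$
Let $\rho=\operatorname{rank}\mathbf Y$, and let $d\ge1$ be the dimension of the affine hull of the columns. Choose $d$ channels that are coordinates on this hull, and collect them in $\boldsymbol\Xi=[\xi_1,\dots,\xi_\tau]$. Every channel is an affine function of these. The row space of $\mathbf Y$ is therefore spanned by the rows of $\boldsymbol\Xi$ and $\iota=\rho-d\in\{0,1\}$ all-one rows.

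Write $\mathcal H^\iota_\kappa(\boldsymbol\Xi)$ for $\mathcal H_\kappa(\boldsymbol\Xi)$ with $\iota$ all-one rows appended. For every ordering of the columns,
$$\operatorname{rank}\mathcal H_\kappa(\mathbf Y)=\operatorname{rank}\mathcal H^\iota_\kappa(\boldsymbol\Xi)\le r^*_\kappa:=\min\{\rho+(\kappa-1)d,\ \tau-\kappa+1\}.\tag{1}$$
In contrast, event data with $r$ modes have Hankel rank at most $r$ in their original order [1].

### B. Assumptions on the data

**Definition 1.** *A distribution on a $d$-dimensional affine space is $\delta$-spread if every affine hyperplane has mass at most $1-\delta$. The matrix $\mathbf Y$ is $\delta$-spread if the empirical distribution of its columns is $\delta$-spread in their affine hull. It has $B$ bits if a nonzero multiple of it has Gaussian integer entries of modulus at most $2^B$.*

For one channel, the spread condition says that no value occurs more than $(1-\delta)\tau$ times. Some such condition is necessary. If only one sample is nonzero, the square Hankel matrix is invertible only when that sample is in the middle.

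## III. Lattice Description of the Rank

### A. Main idea

Fix a prime $p>d+1$. Let $\mathcal O=\mathbb F_p[[z]]$, $\mathcal K=\mathbb F_p((z))$, and $\mathcal A=\mathbb F_p[z^{-1}]$. The valuation $v$ of a scalar, vector, or matrix is the smallest exponent of $z$ occurring in it. It is preserved by $GL_{d+1}(\mathcal O)$.

A lattice is a module $x=g\mathcal A^{d+1}$ with $g\in GL_{d+1}(\mathcal K)$. By the reduction theorem of [18],
$$x=g'\operatorname{diag}(z^{\lambda_1},\dots,z^{\lambda_{d+1}})\mathcal A^{d+1},\qquad g'\in GL_{d+1}(\mathcal O),\quad\lambda_1\ge\dots\ge\lambda_{d+1}.\tag{2}$$
Here $\lambda_i$ is the largest $s$ for which $x\cap z^s\mathcal O^{d+1}$ contains $i$ vectors independent over $\mathcal K$. Define the degree $\deg x=\sum_i\lambda_i=v(\det g)$ and the height $\operatorname{ht}x=\lambda_1-\lambda_{d+1}$. From (2),
$$|x\cap z^s\mathcal O^{d+1}|=p^{\sum_i\max(\lambda_i-s+1,\,0)}.\tag{3}$$

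For $f\in\mathcal O^d$, let
$$a=\begin{bmatrix}z^{-1}I_d&0\\0&1\end{bmatrix},\qquad u(f)=\begin{bmatrix}I_d&f\\0&1\end{bmatrix}.$$
The *series* of consecutive samples $\xi_{t+1},\xi_{t+2},\ldots\in\mathbb F_p^d$ is $\xi_{t+1}+\xi_{t+2}z+\cdots$. Given $N$ samples, define
$$x_0=(z^{-1}\mathcal A)^d\times(1-z^{-1})^\iota\mathcal A,\qquad x_t=a\,u(\xi_t)\,x_{t-1}.$$
Then $x_{t+n}=a^nu(f)x_t$, where $f$ is the series of the $n$ intervening samples. One step lowers each $\lambda_i$ by zero or one, and lowers the degree by $d$.

Let $\kappa'=N-\kappa+1$ and $r_0=1-\kappa'$. Call a lattice *deficient* if it contains a nonzero vector of valuation at least $r_0$. The vectors of $x_N$ are $(z^{-N}(y'+fy''),y'')$ with $(y',y'')\in x_0$. Such a vector has valuation at least $r_0$ exactly when
$$y''=\sum_{j=1}^{\kappa'}c_jz^{1-j}\quad\text{and}\quad y'+fy''\in z^\kappa\mathcal O^d.$$
The second condition determines $y'$ and requires $\sum_j\xi_{i+j-1}c_j=0$ for $1\le i\le\kappa$. If $\iota=1$, membership in $x_0$ also requires $\sum_jc_j=0$. Thus, *$\mathcal H^\iota_\kappa(\xi_1,\dots,\xi_N)$ has dependent columns if and only if $x_N$ is deficient.* The excess of columns over rows is
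$$\chi:=\kappa'-\kappa d-\iota=\deg x_N-(d+1)(r_0-1).\tag{4}$$

The proof shows that the walk has nearly maximal entropy shortly before time $N$, even after conditioning on an unlikely event. The lattices that are too likely to lead to a deficient $x_N$ are too few to carry that much entropy.

### B. Parameter selection

Let $\nu$ be a large integer that depends only on $d$ and $\delta$. In the lemmas, the constants in $O(\cdot)$ are independent of $\nu$, and $N$ is sufficiently large. Set
$$b=\big\lfloor(N/(2\nu^6))^{1/17}\big\rfloor,\quad L=\nu^2b^6,\quad\ell=\nu^3b^7,\quad T=\nu^4b^{11},\quad R=\ell L.\tag{5}$$
Then $TL+R+b\le N$. Put $h=2(d+1)^2b$ and $q=d(d+2)$, and assume $\log p\le b/\nu$.

Divide the samples into *segments* of length $b$, counting from the end. The lemmas use the following model.

*Segment model:* The fewer than $b$ initial samples are fixed. Each segment contains a fixed $(\delta/2)$-spread multiset in $\mathbb F_p^d$. The segments are ordered independently and uniformly at random.

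A *block law* is the law of the series of $L/b$ consecutive segments.

### C. Cells

Let $\Gamma_s=\{\gamma\in SL_{d+1}(\mathcal O):\gamma\equiv I\bmod z^s\}$. For $j\ge1$, the level-$j$ *cell* of $x$ is $\mathcal C_j(x)=\Gamma_{jL}x$. The map $I+z^{jL}V\mapsto V$ identifies $\Gamma_{jL}/\Gamma_{(j+1)L}$ with the additive group $\mathcal M$ of traceless matrices over $\mathcal O/z^L\mathcal O$. Its size is $p^{qL}$.

If $\operatorname{ht}x<L$, then $\Gamma_L$ acts freely on the orbit of $x$. Indeed, if $\gamma x=x$, then $\gamma-I$ sends the basis in (2) to vectors of $x$ with valuation greater than $\lambda_1$, which must vanish. After choosing a base lattice in a level-$j$ cell, one can therefore label its level-$(j+1)$ subcells by $\mathcal M$.

## IV. Theoretical Analysis of the Permutation Test

The main result is that a random permutation attains the bound (1).

**Theorem 1.** *For every $d\ge1$ and $\delta\in(0,1)$, there exist $c,C>0$ with the following property. Let $\mathbf Y\in\mathbb C^{m\times\tau}$ have affine dimension $d$, be $\delta$-spread, and have at most $\exp(c\tau^{1/17})$ bits. Then, with probability at least $1-C\exp(-c\tau^{1/17})$,*
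$$\operatorname{rank}\mathcal H_\kappa(\overline{\mathbf Y})=r^*_\kappa\qquad\text{for all }1\le\kappa\le\tau.$$

When $\rho=d=1$, the rank is $\min\{\kappa,\tau-\kappa+1\}$. This agrees with the drop of the approximation error at rank $\kappa$ in [1, Fig. 3]. The theorem covers the example $[1,\alpha,\dots,\alpha^{\tau-1}]$ of [1] for every fixed rational $\alpha\ne0,1$ and large $\tau$.

The next theorem treats independent samples.

**Theorem 2.** *Let the columns of $\mathbf Y$ be independent with a common non-constant law. Assume that their coordinates lie in a finitely generated subring of $\mathbb C$, as they do for finitely supported and integer-valued laws. Define $r^*_\kappa$ using the dimensions $\rho$ and $d$ of the linear and affine spans of the support. Then $\operatorname{rank}\mathcal H_\kappa(\mathbf Y)=r_\kappa^*$ for all $\kappa$ with probability at least $1-C\exp(-c\tau^{1/17})$, where $c,C>0$ depend on the law.*

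These theorems justify the exact-rank form of the test in [1]. For event data that satisfy Theorem 1 and have fewer than $r^*_\kappa$ modes, one permutation strictly increases the rank. For a window of bad data that satisfies Theorem 2, it leaves the rank unchanged. Both statements fail with probability at most $2C\exp(-c\tau^{1/17})$.

Theorem 2 also shows that an $n\times n$ Hankel or Toeplitz matrix generated by $2n-1$ independent uniform signs is singular with probability at most $C\exp(-cn^{1/17})$. The bound is summable, so almost surely only finitely many leading Hankel determinants of an infinite sign sequence vanish. For fixed $d$, a $d$-channel random sign input of the minimal length $(d+1)\kappa-1$ is persistently exciting of order $\kappa$ [19], except with probability $C\exp(-c\kappa^{1/17})$.

Both theorems follow from a bound that is uniform in the prime.

**Theorem 3.** *For every $d\ge1$ and $\delta\in(0,1)$, there exist $c,C>0$ with the following property. Let $p$ be a prime with $d+1<p\le\exp(cN^{1/17})$. Let $\xi_1,\dots,\xi_N$ be drawn independently from a $\delta$-spread law on $\mathbb F_p^d$, or without replacement from a $\delta$-spread multiset. If $\iota\in\{0,1\}$ and $-d-1\le\chi\le0$, then*
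$$\mathbb P\{\mathcal H^\iota_\kappa(\xi_1,\dots,\xi_N)\text{ has dependent columns}\}\le\frac2{p-1}+C\exp(-cN^{1/17}).$$

Its proof relies on three lemmas about the segment model. The first controls the height.

**Lemma 1.** *With probability at least $1-Nd\,e^{-\delta^2b/16}$, one has $\operatorname{ht}x_t\le h$ for all $t\le N$.*

For a lattice $x$ with the same degree as $x_{N-R}$, let $\Phi(x)$ be the probability that $a^Ru(f)x$ is deficient, where $f$ is the series of the last $R$ samples.

**Lemma 2.** *There is $c_1=c_1(d,\delta)>0$ with the following property. Call $x$ exceptional if $\Phi(x)>2/(p-1)+e^{-c_1R}$. This property depends only on $\mathcal C_\ell(x)$. A level-one cell of height at most $h$ contains at most $p^{q(R-L)}e^{-c_1R}$ exceptional level-$\ell$ cells.*

The third lemma is the main step.

**Lemma 3.** *Fix the first $N-R-TL$ samples, and let $X_t=x_{N-R-(T-t)L}$ for $0\le t\le T$. Let $\mathcal E$ be an event determined by the next $TL$ samples. Suppose that $\mathbb P(\mathcal E)\ge e^{-b}$ and that all $X_t$ have height at most $h$ on $\mathcal E$. Then, conditional on $\mathcal E$,*
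$$H\big(\mathcal C_\ell(X_T)\mid\mathcal C_1(X_T)\big)\ge q(R-L)\log p-O(R/\nu).$$

## V. Conclusion and Discussions

A random permutation gives quantized, spread data of fixed affine dimension the largest Hankel rank that their values allow, except with stretched-exponential probability. The results are asymptotic and say nothing about short windows. They do not bound the smallest singular value, and so do not calibrate the approximation-error threshold used for noisy data in [1]. The exponent $1/17$ is not optimized. For random signs, the first two rows of the $n\times n$ matrix coincide with probability $2^{-n}$, so the best possible bound is exponential.

## Appendix

### A. Proof of Theorems 1 and 2

By enlarging $C$, assume that $\tau$ is large. Let $P=\exp(c'\tau^{1/17})$ for a small constant $c'>0$. We first find a prime $p\in[P/2,P]$ and a ring homomorphism to $\mathbb F_p$ under which the samples $\xi_t$ remain spread.

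For Theorem 1, scale the data to Gaussian integers, and take $c$ small enough that $B\le\sqrt P$. Draw $d+1$ columns with replacement. They are affinely independent with probability at least $\delta^d$. The determinant that certifies this has a norm with $O(B+1)$ prime factors. The number of primes $p\equiv1\pmod4$ in $[P/2,P]$ is of order $P/\log P$, and each admits a homomorphism $\mathbb Z[i]\to\mathbb F_p$. For one of them, the reduced columns are affinely independent with probability at least $\delta^d/2$. Affine independence requires at least one of the $d+1$ points to lie outside any given hyperplane. The reduced multiset is therefore $\delta^d/(2d+2)$-spread.

For Theorem 2, choose $\boldsymbol\Xi$ using the affine hull of the support. Fix $d+1$ affinely independent atoms, and adjoin the inverse of their determinant to the ring. By the Nullstellensatz, the resulting ring maps into the integers of a number field with one nonzero integer inverted (compare [20]). For large $P$, the prime ideal theorem gives a prime ideal of degree one with norm in $[P/2,P]$. The chosen atoms remain affinely independent modulo this ideal. The reduced law is thus spread, with parameter equal to their smallest mass.

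Let $\kappa_0=\lfloor(\tau+1-\iota)/(d+1)\rfloor$, and apply Theorem 3 twice.

- Take $\kappa=\kappa_0$ and the first $N=(d+1)\kappa_0+\iota-1\ge\tau-d$ samples. Then $\chi=0$.
- Take $\kappa=\kappa_0+1$ and $N=\tau$. Then $-d-1\le\chi\le-1$.

With the required probability, both matrices have independent columns over $\mathbb F_p$, and hence over $\mathbb C$. For $\kappa\le\kappa_0$, the rows of $\mathcal H^\iota_\kappa$ restrict to distinct rows of the first matrix, which is invertible. For $\kappa>\kappa_0$, its columns restrict to distinct columns of the second matrix. Hence every $\mathcal H^\iota_\kappa$ has full rank, and equality holds in (1). □

### B. Proof of Theorem 3

Assume that $N$ is large and $\log p\le b/\nu$. Hoeffding's inequality holds with or without replacement [21]. By a union bound over segments and hyperplanes, all segments are $(\delta/2)$-spread except with probability $Np^{d+1}e^{-\delta^2b/2}$. This is at most $e^{-cb}$ for large $\nu$. Conditioning on the initial samples and on the multisets of the segments gives the segment model.

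Fix also the first $N-R-TL$ samples. Let $\mathcal E$ be the event that all $X_t$ have height at most $h$ and $X_T$ is exceptional. Conditional on $\mathcal E$, Lemma 2 gives
$$H\big(\mathcal C_\ell(X_T)\mid\mathcal C_1(X_T)\big)\le q(R-L)\log p-c_1R.$$
For sufficiently large $\nu$, Lemma 3 forces $\mathbb P(\mathcal E)<e^{-b}$. The last $R$ samples are independent of $X_T$. Using Lemma 1, we obtain
$$\mathbb P\{x_N\text{ is deficient}\}\le\frac2{p-1}+e^{-c_1R}+e^{-b}+Nd\,e^{-\delta^2b/16}+e^{-cb}.$$
The theorem follows from (5). □

### C. Proof of Lemma 1

Put $\theta=\delta^2/16$. The following estimate is used several times.

**Lemma 4.** *Let $f$ be the series of at least $s$ consecutive segments. If $\alpha\in\mathcal O^d$, $v(\alpha)=0$, and $\beta\in\mathcal K$, then $\mathbb P\{v(\alpha^Tf+\beta)\ge sb\}\le e^{-\theta sb}$.*

*Proof.* Expose the samples in order. Given the earlier samples, each of the first $sb$ must lie in a specified hyperplane. At each of the first $\lceil\delta b/4\rceil$ positions of a segment, at least $\delta b/4$ of its unexposed samples lie outside that hyperplane. Each such position contributes a factor of at most $1-\delta/4$. □

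*Proof of Lemma 1.* For an element $\omega$ of the exterior power $\bigwedge^kx$, call $v(\omega)-k\deg x/(d+1)$ its normalized valuation. By (2), its maximum over nonzero elements is
$$\psi_k(x)=\lambda_1+\dots+\lambda_k-\frac{k\deg x}{d+1}.$$
This sequence is concave in $k$, with $\psi_0=\psi_{d+1}=0$ and $\operatorname{ht}x=\psi_1+\psi_d$. One step of the walk raises a normalized valuation by at most one.

Fix $1\le k\le d$ and a segment boundary $t$. Let $\omega$ be the wedge of the first $k$ basis vectors of $x_t$ in (2). Every element of $\bigwedge^kx_t$ that is not a multiple of $\omega$ has normalized valuation at most
$$\psi_k-(\lambda_k-\lambda_{k+1})\le(\psi_{k-1}+\psi_{k+1})/2.$$

Write $\omega=\omega'+e\wedge\omega''$, where $e$ is the last coordinate vector and $\omega',\omega''$ involve only the first $d$ coordinates. Let $f$ be the series of the next $n=(d+1)b$ samples. The part of $u(f)\omega$ that does not involve $e$ is $\omega'+f\wedge\omega''$.

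If $v(\omega'')>v(\omega)$, this part has valuation $v(\omega)$. Otherwise, since $k-1<d$, one of its coordinates is $z^{v(\omega)}(\alpha^Tf+\beta)$ with $v(\alpha)=0$. By Lemma 4, its valuation is below $v(\omega)+b$, except with conditional probability $e^{-\theta b}$. The matrix $a^n$ multiplies this part by $z^{-kn}$. The normalized valuation of $\omega$ then increases by at most $b-kn/(d+1)\le0$. Consequently,
$$\psi_k(x_{t+n})\le\max\Big\{\psi_k(x_t),\ \frac{\psi_{k-1}(x_t)+\psi_{k+1}(x_t)}2+n\Big\}.$$

This recursion preserves the bounds $\psi_k\le nk(d+1-k)$, which hold at the first segment boundary. Between its applications, and after the last one, each $\psi_k$ increases by at most $n$. Hence $\operatorname{ht}x_t\le2(d+1)n=h$ at all times. A union bound over $k$ and $t$ completes the proof. □

### D. Proof of Lemma 2

*Step 1: uniform samples.* Let $x'$ have height $\eta$ and degree $\deg x_{N-S}$, where $S\ge2(d+2)(\eta+2)$. Let $g\in\mathcal O^d$ be uniform modulo $z^S$. We claim that
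$$\mathbb P\{a^Su(g)x'\text{ is deficient}\}\le2/(p-1).\tag{6}$$
By (4), the exponents of $x'$ satisfy $|\lambda_i-r_0-dS/(d+1)|\le\eta+2$. Hence $\lambda_1<r_0+S$ and $\lambda_{d+1}-r_0\ge(d+1)\eta$.

A nonzero $(y',y'')\in x'$ of valuation $s$ is mapped into $z^{r_0}\mathcal O^{d+1}$ exactly when $v(y'')\ge r_0$ and $v(y'+gy'')\ge r_0+S$. Since $s\le\lambda_1<r_0+S$, this requires $v(y'')=s\ge r_0$. It then has probability $p^{-d(r_0+S-s)}$.

By (3), there are at most $p^{\deg x'-(d+1)(s-1)}$ vectors of valuation $s\le\lambda_{d+1}$. For $\lambda_{d+1}<s\le\lambda_1$, the same bound holds with an extra factor $p^{(d+1)\eta}$. The expected number of vectors that witness deficiency is therefore at most
$$\sum_{s\ge r_0}p^{\chi-(s-r_0)}+p^{(d+1)\eta}\sum_{s>\lambda_{d+1}}p^{\chi-(s-r_0)}\le\frac{p+1}{p-1}\le2.$$
A deficient lattice has at least $p-1$ such vectors, which proves (6).

*Step 2: pairwise independence.* For $\gamma=\left[\begin{smallmatrix}A&\beta\\ \varphi&\epsilon\end{smallmatrix}\right]\in\Gamma_L$, define
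$$f^\gamma=(A+f\varphi)^{-1}(\beta+f\epsilon).$$
This is a right action on $\mathcal O^d$. It is well defined modulo every power of $z$, so it preserves $v(f-f')$. The matrix $u(f)\gamma u(-f^\gamma)$ is block lower triangular, and its conjugate by $a^R$ remains in $SL_{d+1}(\mathcal O)$. Thus $a^Ru(f)\gamma x$ is deficient exactly when $a^Ru(f^\gamma)x$ is. This event depends only on $f^\gamma$ modulo $z^R$. In particular, $\Phi$ is constant on level-$\ell$ cells.

Since $p\nmid d+1$, Hensel's lemma provides $(d+1)$th roots in $1+z^L\mathcal O$. The action therefore contains every affine map $f\mapsto Ef+\beta$ with $E\equiv I$ and $\beta\equiv0$ modulo $z^L$.

Set $s_0=b\lfloor R/(8(d+2)b)\rfloor$. If $v(f-f')<s_0$, these affine maps can translate $f$ and $f'$ by any two prescribed vectors of $z^{s_0+L}\mathcal O^d$. The same holds at every pair in the orbit of $(f,f')$. For uniform $\gamma\in\Gamma_L/\Gamma_R$, the pair $(f^\gamma,f'^\gamma)$ modulo $z^R$ is uniform on this orbit. Hence, given its residues modulo $z^{s_0+L}$, all its remaining coefficients are independent and uniform.

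*Step 3: the second moment.* Fix $x$ with $\operatorname{ht}x\le h$. Let $Z_f(\gamma)$ be the indicator that $a^Ru(f)\gamma x$ is deficient. Let $\bar Z_f$ be its conditional expectation given $f^\gamma$ modulo $z^{s_0+L}$. Inequality (6) applies with $S=R-s_0-L$ and $\eta\le h+s_0+L$, and gives $\bar Z_f\le2/(p-1)$.

By Step 2, $Z_f-\bar Z_f$ and $Z_{f'}-\bar Z_{f'}$ are orthogonal when $v(f-f')<s_0$. For independent copies $f,f'$ of the final series, Lemma 4 gives
$$\mathbb E_\gamma\big(\mathbb E_f(Z_f-\bar Z_f)\big)^2\le\mathbb P\{v(f-f')\ge s_0\}\le e^{-\theta s_0}.$$
Since $|\Gamma_L/\Gamma_R|=p^{q(R-L)}$, Chebyshev's inequality proves the lemma with $c_1=\theta/(64(d+2))$. □

### E. A local entropy inequality

The proof of Lemma 3 needs an inequality at a single level. For $f\in\mathcal O^d$, let $e_f=(-f,1)$, viewed as a column. Define the subgroups of $\mathcal M$
$$\mathcal P_f=\{e_f\varphi:\varphi\text{ a row vector},\ \varphi e_f=0\},\qquad\mathcal L_f=\{U:Ue_f\text{ is a multiple of }e_f\}.$$
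Equivalently, $u(f)\mathcal P_fu(-f)$ consists of the matrices supported on the lower left block, and $u(f)\mathcal L_fu(-f)$ consists of those with zero upper right block. Let $\widehat w$ be the matrix with upper right block $w$ and zeros elsewhere.

**Lemma 5.** *Let $V\in\mathcal M$ be random, and let $H[\cdot]$ denote entropy conditional on a random variable $\mathcal C$. Let $\mu,\mu'$ be block laws, and let $w\sim\mu'$ be independent of $(V,\mathcal C)$. Put*
$$G=\mathbb E_{f\sim\mu}\big(H[V\bmod\mathcal P_f]+H[V\bmod\mathcal L_f]\big)-H[V],\qquad J=H[V+\widehat w]-H[V].$$
*There is $C_0=C_0(d,\delta)$ such that $G^+:=G+C_0b^2\ge0$ and*
$$qL\log p-H[V]\le O\big(b^3(J+G^+)+L/\nu\big).\tag{7}$$

*Proof. Step 1: a random frame.* Draw $f_1,\dots,f_{d+2}$ independently from $\mu$. Let $\sigma_0$ be the largest valuation of a maximal minor of $[e_{f_1},\dots,e_{f_{d+2}}]$, and let $\sigma=\min\{L,b+\sigma_0\}$.

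Any $k$ independent vectors among these, with $1\le k\le d$, are annihilated by a row $(\alpha^T,\beta)$ over $\mathcal O$ with $v(\alpha)=0$. Appending $e_f$ raises the valuation of their wedge by at most $v(\beta-\alpha^Tf)$. Applying Lemma 4 successively gives $\mathbb E\sigma=O(b)$. Fix the frame, and suppose until Step 5 that $\sigma<L$.

Multiply each $e_{f_i}$ by its signed complementary minor, obtaining vectors $e_i$ with $\sum_ie_i=0$. A $(d+2)\times(d+2)$ array $(U_{ij})$ with zero diagonal and zero row sums defines a traceless matrix by
$$Ue_j=\sum_iU_{ij}e_i.$$
The array is recovered by expanding $Ue_j$ in the basis $\{e_i\}_{i\ne j}$. Both spaces have dimension $q$ over $\mathcal K$, so this is an isomorphism. By Cramer's rule, it changes valuations by $O(\sigma)$ in either direction. Below, rows, columns and entries refer to the array.

Let $\Pi_i$ retain only row $i$. Its range is the subspace over $\mathcal K$ that defines $\mathcal P_i:=\mathcal P_{f_i}$. The subspace that defines $\mathcal L_j:=\mathcal L_{f_j}$ consists of the arrays whose column $j$ is constant off the diagonal. Define $\Pi'_j$ by
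$$c_i=U_{ij}-\frac1{d+1}\sum_{k\ne j}U_{kj},\qquad(\Pi'_jU)_{ij}=c_i\ \ (i\ne j),\qquad(\Pi'_jU)_{ik}=c_k\ \ (k\ne i,j).$$
Over $\mathcal K$, we have $\Pi'_jU\in\mathcal L_k$ for $k\ne j$ and $U-\Pi'_jU\in\mathcal L_j$, and $\Pi'_j$ vanishes on $\mathcal L_j$. Since $p\nmid d+1$, the subspaces $\mathcal L_k$ have zero intersection. Hence $\sum_j\Pi'_j$ is the identity, as is $\sum_i\Pi_i$.

Return to $\mathcal M$, and set $\mathcal Q_k=\sum_{i\ne k}\mathcal P_i$. All the projections have coefficients in $\mathcal O$ after multiplication by $z^{O(\sigma)}$. This power of $z$ therefore annihilates $\bigcap_k\mathcal L_k$, $\bigcap_k\mathcal Q_k$, and each $\mathcal P_k\cap\mathcal Q_k$. These groups have size $p^{O(\sigma)}$.

*Step 2: the cost of a projection.* For a random traceless matrix $U$ over $\mathcal O$, independent of $(V,\mathcal C)$, define
$$\operatorname{cost}(U)=H[V+U]-H[V]=I(U;V+U\mid\mathcal C).$$
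For independent $U$ and $U'$, data processing gives
$$\operatorname{cost}(U)\le\operatorname{cost}(U+U')\le\operatorname{cost}(U)+\operatorname{cost}(U').\tag{8}$$

Write $H_{\mathcal S}=H[V\bmod\mathcal S]$. For either family $(\mathcal S_k)=(\mathcal L_k)$ or $(\mathcal Q_k)$, put
$$\Delta_{\mathcal S}=\sum_kH_{\mathcal S_k}-H[V]+\log\Big|\bigcap_k\mathcal S_k\Big|\ge0.$$
Suppose that $U'$ is a function of $U$, with $U'-U\in\mathcal S_j$ and $U'\in\mathcal S_k$ for $k\ne j$. Then
$$H[V+U']\le H[(V+U)\bmod\mathcal S_j]+\sum_{k\ne j}H_{\mathcal S_k}+\log\Big|\bigcap_k\mathcal S_k\Big|.$$
The first term is at most $H_{\mathcal S_j}+\operatorname{cost}(U)$, again by data processing. Thus $\operatorname{cost}(U')\le\operatorname{cost}(U)+\Delta_{\mathcal S}$.

For any two subgroups, submodularity gives
$$H_{\mathcal S+\mathcal S'}\le H_{\mathcal S}+H_{\mathcal S'}-H[V]+\log|\mathcal S\cap\mathcal S'|.$$
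Using this $d$ times yields $H_{\mathcal Q_k}\le\sum_{i\ne k}H_{\mathcal P_i}-dH[V]+O(\sigma\log p)$. Summing over $k$, we obtain, for a large constant $C_1$,
$$0\le\Delta_{\mathcal L}+\frac{\Delta_{\mathcal Q}}{d+1}\le\Delta:=\sum_k\big(H_{\mathcal P_k}+H_{\mathcal L_k}-H[V]\big)+C_1\sigma\log p.\tag{9}$$
Therefore, *applying any $\Pi_i$ or $\Pi'_j$ raises the cost by at most $(d+1)\Delta$*, provided that $U$ and all its projections are matrices over $\mathcal O$.

*Step 3: multiplication by a constant.* For $i\ne j$, let $E^{ij}$ be the array supported on row $i$, with entry $d$ in column $j$ and $-1$ in the other off-diagonal positions. These arrays span all arrays over $\mathbb F_p$. For $\Pi^{ij}=\Pi_i\Pi'_j\Pi_i$, direct substitution gives
$$\Pi^{ij}U=\frac{U_{ij}}{d+1}E^{ij},\qquad\Pi^{ij}E^{ij}=\zeta E^{ij},\qquad\zeta:=\frac d{d+1}\in\mathbb F_p.\tag{10}$$
Every off-diagonal entry of $\Pi'_jE^{ij}$ is $d\zeta$ or $-\zeta$. Hence $\Pi^{kl}\Pi'_jE^{ij}$ is a nonzero constant multiple of $E^{kl}$ for all $k\ne l$.

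By Step 1, some entry $(i,j)$ of the array of $\widehat w$ equals $\alpha^Tw$ with $|v(\alpha)|=O(\sigma)$. Replace the first $O(\sigma/b)$ segments of $w$ by zero, so that every composition of at most eight projections sends $\widehat w$ to a matrix over $\mathcal O$. By (8), the cost of $\widehat w$ is still at most $J$.

Let $W_n=\sum_{s=0}^{n-1}\zeta^sw^{(s)}$, where the $w^{(s)}$ are independent copies of this truncated series. By (10), $\Pi^{ij}\widehat W_{n+1}$ has the law of $\Pi^{ij}(\Pi^{ij}\widehat W_n)+\Pi^{ij}\widehat w$ with independent summands. Step 2 and induction give
$$\operatorname{cost}(\Pi^{ij}\widehat W_n)=O\big(n(J+\Delta)\big).$$
Applying $\Pi^{kl}\Pi'_j$ shows that the same bound holds for a nonzero constant multiple of $(\alpha^TW_n)E^{kl}$, for every $k\ne l$.

*Step 4: the entropy of $W_n$.* Let $n_0=\lceil\log_2p\rceil$ and $y\in\mathbb F_p\setminus\{0\}$. Among the least absolute residues $y_s$ of $\zeta^sy$, $0\le s\le n_0$, one has modulus at least $p/(2d+1)$. Otherwise $(d+1)y_{s+1}=dy_s$ would hold in $\mathbb Z$ for all $s<n_0$. Then $(d+1)^{n_0}\ge p$ would divide $y_0$, which is impossible.

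Consider one retained segment $(\xi_1,\dots,\xi_b)$ and a Fourier frequency $(\phi_1,\dots,\phi_b)\in(\mathbb F_p^d)^b$ with $\phi_k\ne\phi_l$ for some $k,l$. The variable $y=(\phi_k-\phi_l)^T(\xi_k-\xi_l)$ is nonzero with probability at least $\delta/2$. Averaging over the exchange of positions $k$ and $l$ bounds the modulus of the Fourier coefficient of this segment of $W_n$ by
$$\prod_{s=0}^{n-1}\mathbb E\,|\cos(\pi\zeta^sy/p)|\le\exp\big(-c\lfloor n/(n_0+1)\rfloor\big).$$

Choose $n=O(b\log^2p)=O(b^3)$ so that this is at most $p^{-db/2}$. Only $p^d$ frequencies have all $\phi_k$ equal. By Parseval's identity, the collision probability of the segment is at most $p^{-db}(p^d+1)$. Its entropy is thus at least $(db-d-1)\log p$. The segments are independent, so
$$H(W_n)\ge dL\log p-O\big((L/b+\sigma)\log p\big).\tag{11}$$

*Step 5: conclusion.* Choose a basis of $q$ arrays $E^{kl}$. For each, take an independent copy of the corresponding random multiple from Step 3, and let $U^*$ be their sum. By (8), $\operatorname{cost}(U^*)=O(b^3(J+\Delta))$.

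The residue of $U^*$ modulo $z^L$ determines each of the $q$ copies of $\alpha^TW_n$ modulo $z^{L-O(\sigma)}$. Such a value, together with $d-1$ suitable coordinates of $W_n$, determines $W_n$ up to $p^{O(\sigma)}$ possibilities. Hence (11) gives
$$H[V]+O\big(b^3(J+\Delta)\big)\ge H[V+U^*]\ge H(U^*\bmod z^L)\ge qL\log p-O\big((L/b+\sigma)\log p\big).$$

If $\sigma=L$, define $\Delta$ by the formula in (9). Then $\Delta\ge0$ for large $C_1$, and the inequality between the outer terms is trivial. Now average over the frame, using $\mathbb E\Delta=(d+2)G+O(b^2)$ and $\log p\le b/\nu$. This proves both assertions. □

### F. Proof of Lemma 3

Write $X_t=a^Lu(w_t)X_{t-1}$. Before conditioning, the $w_t$ are independent with block laws $\mu_t$. From now on, all quantities are computed under the law conditioned on $\mathcal E$.

*Step 1: the effect of conditioning.* The conditioned law has relative entropy at most $b$ with respect to $\bigotimes_t\mu_t$. Hence
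$$I(w_1,\dots,w_t;\,w_{t+1},\dots,w_T)\le b.\tag{12}$$
Let $\varepsilon_t$ be the total variation distance between the law of $(w_1,\dots,w_t)$ and the product of the law of $(w_1,\dots,w_{t-1})$ with $\mu_t$. The chain rule and Pinsker's inequality give $\sum_t\varepsilon_t\le\sqrt{bT}$. For $\eta_t=b^2+\varepsilon_tLb$, it follows from (5) that
$$\sum_t\eta_t\le2Tb^2.\tag{13}$$

Suppose that the laws of two pairs $(Z,W)$ and $(Z',W')$ are within $\varepsilon$ in total variation, and that each first component has at most $n$ values given the second. Coupling the pairs and conditioning on whether they agree gives
$$|H(Z\mid W)-H(Z'\mid W')|\le\varepsilon\log n+\log2.\tag{14}$$

*Step 2: the entropy deficit.* Define
$$D(t,j)=(qj+1)L\log p-H(\mathcal C_j(X_t)).$$
All possible $X_t$ have bases with the same determinant. Two of them with the same exponents in (2) therefore lie in one $SL_{d+1}(\mathcal O)$-orbit. There are at most $(h+1)^d$ choices of exponents, and each orbit has at most $p^{qL}$ level-one cells. Thus $D(t,1)\ge0$.

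Let $V_{t,j}\in\mathcal M$ label $\mathcal C_{j+1}(X_t)$ inside $\mathcal C_j(X_t)$. Then
$$D(t,j+1)-D(t,j)=qL\log p-H(V_{t,j}\mid\mathcal C_j(X_t))\ge0.\tag{15}$$
Let $G_{t,j}$ and $J_{t,j}$ be the quantities in Lemma 5 for $V=V_{t,j}$, $\mathcal C=\mathcal C_j(X_t)$, $\mu=\mu_{t+1}$, and $\mu'=\mu_{t+j+1}$. The latter is used only when $t+j<T$. Also put
$$F_{t,j}=\mathbb E_{f\sim\mu_{t+1}}H(V_{t,j}\bmod\mathcal L_f\mid\mathcal C_j(X_t)),\qquad I_{t,j}=I(w_{t+1};\mathcal C_j(X_{t+1})).$$
Then $0\le F_{t,j}\le dLb$, and $I_{t,j}$ is nondecreasing in $j$.

*Step 3: one block.* We claim that, for $j\ge2$,
$$D(t+1,j)+I_{t,j}+G^+_{t,j-1}\le D(t,j)+F_{t,j-1}-F_{t,j}+O(\eta_{t+1}).\tag{16}$$
Given $w_{t+1}=f$, the cell $\mathcal C_j(X_{t+1})$ carries the same information as the orbit $S_fX_t$, where
$$S_f=u(-f)\,a^{-L}\Gamma_{jL}a^L\,u(f).$$
The group $a^{-L}\Gamma_{jL}a^L$ is defined by congruences modulo $z^{(j+1)L}$ on the upper right block, $z^{jL}$ on the diagonal blocks, and $z^{(j-1)L}$ on the lower left block. Hence $\Gamma_{(j+1)L}\subset S_f\subset\Gamma_{(j-1)L}$. The image of $S_f$ in $\Gamma_{(j-1)L}/\Gamma_{jL}$ is $\mathcal P_f$. The image of $S_f\cap\Gamma_{jL}$ in $\Gamma_{jL}/\Gamma_{(j+1)L}$ is $\mathcal L_f$.

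Write $\mathcal C_j=\mathcal C_j(X_t)$. For a deterministic $f$, the chain rule and the free action give
$$\begin{aligned}H(S_fX_t\mid\mathcal C_{j-1})&\ge H(\Gamma_{jL}S_fX_t\mid\mathcal C_{j-1})+H(S_fX_t\mid\mathcal C_j)\\&=H(V_{t,j-1}\bmod\mathcal P_f\mid\mathcal C_{j-1})+H(V_{t,j}\bmod\mathcal L_f\mid\mathcal C_j).\end{aligned}$$
The average of the last line over $f\sim\mu_{t+1}$ is
$$H(\mathcal C_j\mid\mathcal C_{j-1})+G_{t,j-1}-F_{t,j-1}+F_{t,j}.$$

By (14), replacing the independent $f$ by $w_{t+1}$ changes $H(S_fX_t\mid\mathcal C_{j-1},f)$ by $O(\eta_{t+1})$. By (12), $H(\mathcal C_{j-1}\mid w_{t+1})\ge H(\mathcal C_{j-1})-b$. Substituting these bounds into
$$H(\mathcal C_j(X_{t+1}))=I_{t,j}+H(\mathcal C_{j-1}\mid w_{t+1})+H(S_{w_{t+1}}X_t\mid\mathcal C_{j-1},w_{t+1})$$
proves (16).

Sum (16) over $0\le t<T$ and $2\le j\le7\ell$. The terms $D$ and $F$ telescope. Using (5), (13), and $D(0,j)=O(jLb)$, we obtain
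$$\sum_{t<T}\Big(\ell I_{t,6\ell}+\sum_{j=1}^{2\ell-1}G^+_{t,j}\Big)=O(\ell^2Lb+TLb+\ell Tb^2)=O(\ell T\nu b^3).\tag{17}$$

*Step 4: bounding $J$.* Let $t\le T-2\ell$ and $Z=\mathcal C_{4\ell}(X_{t+2\ell})$. Conjugation by $a^{\pm L}$ maps $\Gamma_{(j+1)L}$ into $\Gamma_{jL}$. Hence $Z$ determines $\mathcal C_{2\ell}(u(f)X_t)$, where $f=\sum_{j=0}^{2\ell-1}z^{jL}w_{t+j+1}$. For $1\le j<2\ell$, the variables $Z,w_{t+1},\dots,w_{t+j}$ therefore determine $\mathcal C_{j+1}(u(z^{jL}w_{t+j+1})X_t)$.

By definition, $J_{t,j}=I(w;\mathcal C_{j+1}(u(z^{jL}w)X_t))$ for an independent $w\sim\mu_{t+j+1}$. Applying (14) to the entropy and the conditional entropy of $w$ gives
$$J_{t,j}\le I(w_{t+j+1};Z,w_{t+1},\dots,w_{t+j})+O(\eta_{t+j+1}).$$
Expanding $H(w_{t+1},\dots,w_{t+2\ell}\mid Z)$ in the two opposite orders shows that
$$\sum_{i=1}^{2\ell}I(w_{t+i};Z,w_{t+1},\dots,w_{t+i-1})=\sum_{i=1}^{2\ell}I(w_{t+i};Z,w_{t+i+1},\dots,w_{t+2\ell}).$$
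The cell $\mathcal C_{6\ell}(X_{t+i})$ and the later blocks determine $Z$. By (12), the $i$th term on the right is at most $I_{t+i-1,6\ell}+b$. Thus
$$\sum_{j=1}^{2\ell-1}J_{t,j}\le\sum_{i=1}^{2\ell}\big(I_{t+i-1,6\ell}+O(\eta_{t+i})\big).\tag{18}$$

*Step 5: a time of high entropy.* Average over $0\le t\le T-2\ell$. By (13), (17), and (18), some $t_*$ satisfies
$$\sum_{j=1}^{2\ell-1}(J_{t_*,j}+G^+_{t_*,j})=O(\ell\nu b^3).$$
Summing (15) and applying Lemma 5 at every level gives
$$D(t_*,2\ell)=O(Lb+\ell\nu b^6+\ell L/\nu)=O(R/\nu).$$

*Step 6: the final time.* Sum (16) over $t_*\le t<T$ and $\ell<j\le2\ell$, and discard the nonnegative terms $I$ and $G^+$. Since $D$ is nondecreasing in $j$,
$$\ell D(T,\ell)\le\ell D(t_*,2\ell)+O(TLb+\ell Tb^2).$$
By (5), $Lb\le\ell$ and $Tb^2=R/\nu$. Hence $D(T,\ell)=O(R/\nu)$. Finally,
$$q(R-L)\log p-H\big(\mathcal C_\ell(X_T)\mid\mathcal C_1(X_T)\big)=D(T,\ell)-D(T,1)\le D(T,\ell),$$
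which proves Lemma 3. □
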